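# Limits of Evaluation and Learning via Better Responses in Two-Player Symmetric Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yan et al. evaluate strategies in two-player symmetric games through digraphs on single strategies, and compare the preferred strategies with those that self-play learns after entering a sink equilibrium. This paper shows how far their results can be improved. For strictly best-response self-play, we give a digraph that is exact in every game. For weakly better-response self-play, no metric definable from payoff tests in monadic second-order logic is exact. If such a metric always prefers the learnt strategies, then in some arbitrarily large games it prefers every strategy although only one is learnt.

We then determine how long weakly better-response self-play takes to enter a sink equilibrium in generic games with $n$ strategies. The best worst-case time is $(2n/e)^{n^2/2+O(n)}$ for learners that never favour a worse response over a better one, and $2^{n^2/2+O(n)}$ for learners that improve whenever they can. For the first class, the time in stochastic games can be doubly exponential in the number of states.

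**Index Terms:** Self-play, sink equilibrium, better responses, lower bounds, definability.

## I. Introduction

*Problem description and motivation:* A player who must commit a strategy without seeing the opponent's needs a way to decide which strategies are good and a way to find them. For symmetric games, Yan et al. [1] propose the best-dominating (BD) and non-dominated (ND) metrics, together with two variants of self-play. The metrics use digraphs with $n$ nodes, although self-play moves among $n^2$ joint strategies.

They prove that strictly best-response self-play learns exactly the BD-preferred strategies if the game has no pure Nash equilibrium. For weakly better-response self-play, whose individual steps are cheaper, they prove an inclusion: every learnt strategy is ND-preferred. Both results assume that self-play has already entered a sink equilibrium. We ask whether other digraphs give exact descriptions, and how long that assumption takes to come true.

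*Literature review:* Sink equilibria were introduced in [2]. They underlie $\alpha$-Rank [3] and the theory of preference graphs [4], and can be computed from a payoff matrix in near-linear time [5]. We know of no earlier study of whether they can be defined at the level of single strategies. Our tools for this question are standard in finite model theory [6], including the use of Ramsey's theorem to remove numerical predicates [7]. That reachability on tuples is more expressive than reachability on elements is also a known phenomenon [8]. Here it must be exhibited by better responses, which are transitive against each opponent strategy.

In large two-player games with independent, identically and continuously distributed payoffs, better responses find an existing pure equilibrium with high probability, while best responses do not [9]. Exponential worst-case lower bounds are known for random better responses in matching markets [10] and for double oracle in stochastic games [11]. For two-player potential games, they are known for fictitious play [12] and for follow-the-regularized-leader, which can take $2^{\Omega(n\log n)}$ iterations [13]. The last paper also gives doubly exponential bounds with many players. Like [12], we plant a path in a payoff matrix. Our path has quadratic length and must admit no shortcut, although it returns to each strategy about $n/2$ times. We know of no earlier sharp worst-case bound for random better responses in general two-player symmetric games.

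*Contributions:*

1. We give a digraph on single strategies that describes strictly best-response self-play exactly in all games (Theorem 1).
2. We prove that no definable metric does the same for weakly better-response self-play (Theorem 2). For generic games with at most $n$ strategies, the least quantifier depth of an exact first-order edge rule is $\log_2 n+O(1)$ (Theorem 3).
3. For generic games, we find the optimal worst-case learning time of monotone oracles and of active oracles, up to $O(n)$ in the exponent (Theorem 4).
4. For monotone oracles and a specified initial joint strategy, we prove a doubly exponential lower bound in stochastic games (Theorem 5).

*Paper organisation:* Section II states the problems. Section III defines the classes of metrics and oracles. Section IV proves the main results, Section V gives an example, and Section VI concludes.

**Notations.** The bracket $[C]$ equals $1$ if $C$ holds and $0$ otherwise. A *pair* $\{a,b\}$ is unordered, and $a=b$ is allowed. A node *reaches* another if there is a directed path to it, possibly of length zero. A set of nodes is *closed* if no edge leaves it.

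## II. Problem Statement

### A. Symmetric Games and Self-Play

A two-player symmetric normal-form game (S-NFG) $G$ has a set $\mathcal S$ of $n$ strategies. A player using $a$ against $b$ receives $u(a,b)$, and $\mathbb B(b)$ denotes the set of best responses to $b$. The game is *generic* if $u(a,b)\ne u(a',b)$ whenever $a\ne a'$. A symmetric stochastic game with states $\mathcal X$ and actions $\mathcal A$ induces an S-NFG whose strategies are the maps $\mathcal X\to\mathcal A$ and whose payoffs are the expected discounted rewards.

A *sink equilibrium* (SE) of a digraph is a nonempty, closed, strongly connected set of nodes. Every node reaches an SE. Four digraphs are used in [1].

| Digraph | Nodes | Edges |
|---|---|---|
| $\mathcal G_{\rm B}$ | $\mathcal S$ | $a\to a'$ if $a'\in\mathbb B(a)$ |
| $\mathcal G_{\rm N}$ | $\mathcal S$ | $a\to a'$ if $u(a',b)\ge u(a,b)$ for some $b$ |
| $\mathcal G_{\rm ST}$ | $\mathcal S^2$ | a player facing $b$ replaces $a\notin\mathbb B(b)$ by $a'\in\mathbb B(b)$ |
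| $\mathcal G_{\rm WR}$ | $\mathcal S^2$ | a player facing $b$ replaces $a$ by $a'\neq a$ with $u(a',b)\ge u(a,b)$ |

Let $Q_{\rm B},Q_{\rm N},Q_{\rm ST},Q_{\rm WR}\subseteq\mathcal S$ be the sets of strategies occurring in their SEs. The BD and ND metrics prefer $Q_{\rm B}$ and $Q_{\rm N}$, respectively.

In each episode of self-play, a fair coin selects a player. That player keeps its strategy or moves along an edge of $\mathcal G_{\rm ST}$ or $\mathcal G_{\rm WR}$, according to the variant. We call the elements of $Q_{\rm ST}$ and $Q_{\rm WR}$ the *learnt* strategies. In this notation, [1] proves that $Q_{\rm ST}=Q_{\rm B}$ if there is no pure Nash equilibrium, and that $Q_{\rm WR}\subseteq Q_{\rm N}$ always.

Identifying $(a,b)$ with $(b,a)$ turns $\mathcal G_{\rm ST}$ and $\mathcal G_{\rm WR}$ into digraphs on pairs. The next lemma lets us work with these throughout.

**Lemma 1** (Pairs). *A joint strategy lies in an SE if and only if its pair does.*

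*Proof.* Exchanging the players is an automorphism, so paths project to pairs and lift back. This gives the forward implication. Conversely, suppose that the pair of $z$ lies in an SE, and let $z$ reach a joint strategy $w$ in an SE. Then $w$ reaches $z$ or its mirror image. One of these lies in an SE, and hence both do. ∎

### B. Problems of Interest

**Problem 1** (Exact evaluation). Can rules of the kind that define $\mathcal G_{\rm B}$ and $\mathcal G_{\rm N}$ describe $Q_{\rm ST}$ and $Q_{\rm WR}$ exactly?

**Problem 2** (Learning horizon). Let $T\le\infty$ be the number of episodes until weakly better-response self-play enters an SE. How large is $T$ in the worst case?

## III. Strategy Evaluation and Learning

### A. Definable Metrics

As with the BD and ND metrics, only the preferred set matters, so we identify a metric with a map $G\mapsto P(G)\subseteq\mathcal S$. Problem 1 needs a restriction on the rules, since one could otherwise set $P=Q_{\rm WR}$. We allow arbitrary tests on payoffs and quantification over sets of strategies, but not over sets of joint strategies.

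**Definition 1** (Definable metric). A *payoff test* is a condition
$$(u(v_1,w_1),\dots,u(v_k,w_k))\in R,$$
where the $v_i,w_i$ are strategy variables and $R\subseteq\mathbb R^k$ is arbitrary. A *formula* is a finite expression built from payoff tests, equalities $v=w$ and memberships $v\in U$, using Boolean connectives and quantifiers over strategies $v$ and sets $U\subseteq\mathcal S$. It is *first-order* if it has no set variables. Its *depth* is the maximum nesting of quantifiers.

A metric is *definable* if, for one formula $\varphi$, the set $P(G)$ consists of the strategies satisfying $\varphi$ in every game $G$.

**Definition 2** (Edge rule). An *edge rule* is a formula $\eta(v,w)$. It defines a digraph on $\mathcal S$, and its metric prefers the strategies in the SEs of that digraph.

The metric of an edge rule is definable, because $v$ reaches $w$ exactly when every closed set containing $v$ contains $w$. The BD and ND metrics come from first-order edge rules of depth one. Definition 1 does not provide sums over unboundedly many payoffs, so we make no claim about Elo ratings or rankings by stationary probabilities.

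Call a formula *ordinal* if all its payoff tests have the form $u(a,b)<u(c,d)$.

**Lemma 2** (Reduction to comparisons, after [7]). *For every formula $\varphi$ there is an ordinal formula $\varphi'$, with the same quantifiers, that has the following property. Every game $G$ has a strictly increasing relabelling $G'$ of its payoffs such that $\varphi$ in $G'$ is equivalent to $\varphi'$ in $G$.*

*Proof.* Let $k$ bound the arities of the tests in $\varphi$. Colour each tuple $h_1<\dots<h_k$ of positive integers by the outcomes of all these tests on all argument lists $(h_{i_1},h_{i_2},\dots)$. There are finitely many colours, so Ramsey's theorem gives an infinite homogeneous set $H$. On $H$, each test depends only on the order type of its arguments, and is therefore a Boolean combination of comparisons. Substitute these combinations to get $\varphi'$, and map the payoffs increasingly into $H$ to get $G'$. ∎

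Relabelling preserves genericity and all four digraphs. It therefore suffices to prove our impossibility results for ordinal formulas.

### B. Response Oracles

Weakly better-response self-play in [1] does not specify which response is learnt. We model this choice as follows.

**Definition 3** (Oracle). Suppose that the selected player uses $a$ against $b$. An *oracle* draws its next strategy from $\{a':u(a',b)\ge u(a,b)\}$, with a distribution that may depend on the whole game and history.

- It is *monotone* if, within this set, a strategy with a strictly higher payoff is always at least as likely as one with a lower payoff.
- It is *active* if it never returns $a$ when a strictly better response exists.

The *uniform* oracle, which draws uniformly from this set, is monotone. So is drawing in proportion to the payoff gain. The *least-improvement* oracle, which returns the worst strictly better response if there is one, is active.

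Our lower bounds on $T$ use a standard drift estimate.

**Lemma 3** (Drift). *Let $Z_\tau\ge0$ be a bounded adapted process, let $\theta$ be a stopping time, and let $C,M>0$. Suppose that $Z_\theta\ge M$ when $\theta<\infty$, and that the conditional expected increment of $Z$ is at most $C$ before $\theta$. Then*
$$\Pr(\theta\le\tau)\le(\mathbb E Z_0+C\tau)/M.$$

*Proof.* We have $\mathbb E Z_{\min(\tau,\theta)}\le\mathbb E Z_0+C\tau$. Apply Markov's inequality. ∎

## IV. Limits of Evaluation and Learning

### A. An Exact Metric for Best Responses

We first remove the restriction on the game in the best-response result of [1].

**Theorem 1** (Exact edge rule for best responses). *Delete from $\mathcal G_{\rm B}$ all edges leaving strategies that occur in a pure Nash equilibrium. In every S-NFG, the union of the SEs of the resulting digraph is $Q_{\rm ST}$. This digraph is given by a first-order edge rule of depth two.*

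*Proof.* Let $E$ be the set of strategies occurring in pure Nash equilibria. We have $v\in E$ if and only if some $c\in\mathbb B(v)$ satisfies $v\in\mathbb B(c)$, which gives the depth. The SEs of the new digraph are the singletons in $E$ and the SEs of $\mathcal G_{\rm B}$ disjoint from $E$. Every pure Nash equilibrium is an SE of $\mathcal G_{\rm ST}$, so it remains to match the other SEs.

Let $K$ be any other SE of $\mathcal G_{\rm ST}$. It contains no Nash equilibrium, and each of its pairs is entered by an edge of $K$. Each pair is thus uniquely of the form $\{v,w\}$ with $w\in\mathbb B(v)$ and $v\notin\mathbb B(w)$. Call $w$ its head. Its successors are exactly the pairs $\{w,c\}$ with $c\in\mathbb B(w)$. They lie in $K$ and have head $c$.

Hence the set of heads is closed and strongly connected in $\mathcal G_{\rm B}$, and is disjoint from $E$. It contains every strategy used in $K$, because every pair of $K$ is a successor of another.

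Conversely, let $Q$ be an SE of $\mathcal G_{\rm B}$ disjoint from $E$. The pairs within $Q$ form a closed set of $\mathcal G_{\rm ST}$ with no Nash equilibrium, so they contain an SE $K$ of the kind just considered. Its strategies form an SE of $\mathcal G_{\rm B}$ inside $Q$, which must equal $Q$. ∎

### B. No Definable Metric for Better Responses

We build games in which self-play compares the lengths of two lists, which a fixed formula cannot do.

A *block* with parameters $\alpha\ge2$ and $\beta\ge1$ consists of two lists of strategies,
$$x_0,\dots,x_{2\alpha-1}\qquad\text{and}\qquad y_1,\dots,y_{2\beta}.$$
Write $x^*=x_{2\alpha-1}$. Each block is assigned an *exit* strategy $z$.

The game $F(\alpha;\beta)$ has one block, with $z=x^*$. The game $F(\alpha;\beta,\beta')$ has two blocks, with parameters $(\alpha,\beta)$ and $(\alpha,\beta')$, and the exit of each is the strategy $x_0$ of the other. Concatenating the lists gives a *default order* on all strategies.

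Against a strategy of a block, the responses are ranked as follows, best first. Unlisted responses come afterwards in default order.

| Opponent | Top responses |
|---|---|
| $y_j$, $j$ odd | $x_1,x_0,\ x_3,x_2,\ \dots,\ x_{2\alpha-1},x_{2\alpha-2}$ |
| $y_j$, $j$ even | $x_0,\ x_2,x_1,\ \dots,\ x_{2\alpha-2},x_{2\alpha-3},\ x_{2\alpha-1}$ |
| $x_0$ | $y_1,y_2,\dots,y_{2\beta}$ |
| $x_i$, $0<i<2\alpha-1$ | $y_{2\beta},\dots,y_2,y_1$ |
| $x^*$ | $z$ |

Choose payoffs with these strict rankings such that $u(a,b)<u(c,d)$ whenever $b$ precedes $d$ in default order. The resulting games are generic.

**Lemma 4** (Learnt strategies). *Let $\beta\ge\alpha\ge2$.*

*(i) $Q_{\rm WR}=\mathcal S$ in $F(\alpha;\alpha-1)$, whereas $Q_{\rm WR}=\{x^*\}$ in $F(\alpha;\beta)$.*

*(ii) $Q_{\rm WR}$ lies in the first block of $F(\alpha;\alpha-1,\beta)$, and in the second block of $F(\alpha;\beta,\alpha-1)$.*

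*Proof.* Consider any block, and call $h=\{x_0,y_1\}$ its home pair. A pair containing $x_0$ reaches $h$. A pair containing $x_i$ with $0<i<2\alpha-1$ does too, through best responses to the last $y$, then $x_0$, then $y_1$. The best response to any $y_j$ is $x_0$ or $x_1$. Thus every pair containing a strategy of the block other than $x^*$ reaches $h$. Every pair containing $x^*$ reaches $\{x^*,z\}$.

From $h$ there is a path
$$\{x_0,y_1\}\to\{x_1,y_1\}\to\{x_1,y_2\}\to\{x_2,y_2\}\to\cdots. \tag{1}$$
If the second parameter of the block is at least $\alpha$, this path arrives at $x^*$, so $h$ reaches $\{x^*,z\}$.

Suppose instead that the second parameter is $\alpha-1$. Then (1) uses every strategy of the block except $x^*$. We claim that
$$K=\{\{x_i,y_j\}:i\le j\}$$
is closed. No pair in $K$ contains $x^*$. A player leaving $y_j$ stays in the $y$-list, and increases $j$ unless $i=0$. A player leaving $x_i$ stays in the $x$-list, and can increase $i$ only by one and only if $i\not\equiv j\pmod 2$, in which case $i<j$. This proves the claim. Every pair of $K$ reaches $h$, so $h$ and the whole path (1) lie in an SE.

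Regarding (i), $\{x^*,x^*\}$ is a strict Nash equilibrium in both games. This gives $Q_{\rm WR}=\mathcal S$ in the first game. In the second, every pair reaches this equilibrium.

Regarding (ii), every pair reaches the home pair of the block with second parameter $\alpha-1$, passing through exits if necessary. The only SE therefore lies in the set $K$ of that block. ∎

Write $A\equiv_r B$ if two structures satisfy the same sentences of depth at most $r$. For games, we use ordinal sentences and also allow the predicate "belongs to the first block". We need three standard facts about finite relational vocabularies [6, Chs. 3 and 7].

- In first-order and in monadic second-order logic, $\equiv_r$ has finitely many classes.
- $A\equiv_r B$ if and only if Duplicator wins the $r$-round Ehrenfeucht–Fraïssé game. In each round, Spoiler picks an element of either structure (or a set, in the monadic case), and Duplicator answers in the other. Duplicator wins if the chosen elements define a partial isomorphism that respects the chosen sets.
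- Finite linear orders with at least $2^r$ elements satisfy the same first-order sentences of depth at most $r$.

**Lemma 5** (Indistinguishable games). *For each $r$, there are $\alpha\ge2$ and infinitely many $\beta\ge\alpha$ such that*
$$F(\alpha;\alpha-1)\equiv_rF(\alpha;\beta),\qquad F(\alpha;\alpha-1,\beta)\equiv_rF(\alpha;\beta,\alpha-1).$$
*For first-order sentences, these equivalences hold with $\alpha=\beta=2^{r+1}+1$.*

*Proof.* Let $L_k$ be the linear order on $\{1,\dots,k\}$, with the successor relation and predicates for its first and last elements. Some monadic $\equiv_{2r}$ class contains infinitely many $L_k$. Let $\alpha-1$ be the least such $k$, and let $\beta$ be any other. In the first-order case, the added relations are definable with one quantifier, so $L_k\equiv_rL_{k'}$ whenever $k,k'\ge2^{r+1}$.

Group each list into *cells* $\{x_{2k-2},x_{2k-1}\}$ or $\{y_{2k-1},y_{2k}\}$. The cells of a list form one of the orders above. By the table, a payoff comparison is determined by

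- the list and index parity of each strategy involved, and
- the order, successor, first and last relations among their cells within each list.

Duplicator plays a winning strategy separately on each pair of corresponding orders. A chosen strategy is answered by the strategy of equal parity in the answering cell. A chosen set gives two sets of cells in each list, one per parity, and is answered by two set moves in each order. Each order is used for at most $2r$ rounds, or $r$ in the first-order case. All comparisons, equalities, memberships and blocks are preserved. ∎

**Theorem 2** (No definable metric for better responses). *Let $P$ be a definable metric.*

*(i) If $Q_{\rm WR}\subseteq P$ in all generic games, then there are arbitrarily large generic games with $P=\mathcal S$ and $|Q_{\rm WR}|=1$.*

*(ii) If $P\neq\emptyset$ in all generic games, then $P\not\subseteq Q_{\rm WR}$ in some generic game.*

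*Proof.* By Lemma 2, we may assume that $P$ is defined by an ordinal formula $\varphi$. Apply Lemma 5 with $r$ one greater than its depth.

Regarding (i), Lemma 4 shows that $\forall v\,\varphi(v)$ holds in $F(\alpha;\alpha-1)$. It therefore holds in $F(\alpha;\beta)$ for infinitely many $\beta\ge\alpha$, and these games have one learnt strategy.

Regarding (ii), suppose that $\emptyset\ne P\subseteq Q_{\rm WR}$ in all generic games. The sentence "some strategy of the first block satisfies $\varphi$" then holds in $F(\alpha;\alpha-1,\beta)$ and fails in $F(\alpha;\beta,\alpha-1)$. This contradicts Lemma 5. ∎

The gap between $Q_{\rm WR}$ and $Q_{\rm N}$ thus cannot be closed by any edge rule. If the rule may grow with $n$, we can say how deep it must be.

**Theorem 3** (Depth of exact edge rules). *Let $r(n)$ be the least depth of a first-order edge rule whose metric equals $Q_{\rm WR}$ in all generic games with at most $n$ strategies. Then*
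$$\log_2n-6<r(n)\le\lceil\log_2n\rceil+4.$$

*Proof.* Let $\eta$ be such a rule, of depth $r$. By Lemma 2, we may take it to be ordinal. Consider the sentence "some node has an edge from another node and no edge to another node", which has depth $r+2$. It is false if every node lies in an SE. It is true if exactly one of several nodes lies in an SE.

Put $\alpha=2^{r+3}+1$. If $n\ge4\alpha$, this sentence distinguishes $F(\alpha;\alpha-1)$ from $F(\alpha;\alpha)$, contrary to Lemma 5. Hence $n<2^{r+5}+4<2^{r+6}$.

For the upper bound, fix a strategy $w$ and order $\mathcal S$ by $u(\cdot,w)$. Let $\delta_k(a,b)$ say that $b$ is at least $k$ places above $a$. Then $\delta_1$ is a comparison, and for $k\ge2$,
$$\delta_k(a,b)\iff\exists c\,\big(\delta_{\lfloor k/2\rfloor}(a,c)\wedge\delta_{\lceil k/2\rceil}(c,b)\big).$$
So $\delta_k$ has depth $\lceil\log_2k\rceil$. The position of a strategy can therefore be specified in depth $\lceil\log_2n\rceil+1$. With three further quantifiers, a conjunction specifies the number of strategies and the outcome of $u(a,c)<u(b,c)$ for every triple of positions.

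Such a description determines whether $w\in Q_{\rm WR}$. Let $\eta(v,w)$ be the disjunction of the finitely many descriptions for which it does. The only SE of this digraph is $Q_{\rm WR}$. ∎

**Remark 1.** Up to an additive constant, an exact edge rule must be as deep as a formula that lists every response ranking in the game.

### C. The Learning Horizon in Normal-Form Games

We now construct a game $\Gamma_n$, for $n\ge6$, in which a shortest path to the SE passes through almost every pair.

Let $p=2m+1$ be the largest odd number below $n$, and put $N=mp=\binom p2$. The strategies are $\mathbb Z_{2m}\cup\{\infty,\star\}$, together with one spare strategy if $n$ is odd. We use Walecki's decomposition of the complete graph [14]. For $j=0,\dots,m-1$, *round* $j$ is the list
$$\infty,\ j,\ j+1,\ j-1,\ j+2,\ j-2,\ \dots,\ j+m$$
of $p$ distinct strategies. Concatenate the rounds into $a_0,\dots,a_{N-1}$, and put $a_N=a_{N+1}=\star$. For $0\le t\le N$, call $e_t=\{a_t,a_{t+1}\}$ the pair of *level* $t$.

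The pairs $e_t$ are distinct. Indeed, adjacent residues in round $j$ sum to $2j$ or $2j+1$ modulo $2m$, which identifies the round, and the neighbours of $\infty$ are all different.

In round $j$, the residue $j+i$ has position $2i$ for $1\le i\le m$, and $j-i$ has position $2i+1$ for $0\le i<m$. Positions therefore change by at most two between consecutive rounds. Hence two occurrences of a strategy in the rounds are at least $p-2$ places apart.

Define
$$u(a_{t+1},a_t)=1-2t\quad(0\le t\le N),\qquad u(a_{t-1},a_t)=-2t\quad(1\le t\le N). \tag{2}$$
No entry is assigned twice, since the $e_t$ are distinct and only $e_N$ repeats a strategy. Give the remaining entries distinct values below $-2N$, with the remaining diagonal entries lowest. The game is generic.

At level $t<N$, call the player using $a_t$ *trailing* and the other player *leading*.

**Lemma 6** (Structure of $\Gamma_n$).

*(i) At level $t<N$, the trailing player can advance to level $t+1$. Every other move of either player, called a setback, leads to a level at most $t-(p-3)$. A setback pays the mover more than staying or advancing.*

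*(ii) If $t\le N-2$ and $j=\lfloor t/p\rfloor$, each player has at least $2j-1$ setbacks.*

*(iii) The only SE is $\{e_N\}$, so $Q_{\rm WR}=\{\star\}$.*

*Proof.* Regarding (i), the trailing player earns $-2t-2$. By (2), its improvements are $a_{t+2}$, which pays $-2t-1$, and the neighbours $a_{i\pm1}$ of earlier occurrences $a_i=a_{t+1}$, which pay still more. The leading player earns $1-2t$, and its improvements are the neighbours of earlier occurrences $a_i=a_t$. A move to such a neighbour leads to $e_i$ or $e_{i-1}$, where $i\le t+1-(p-2)$.

Regarding (ii), both $a_t$ and $a_{t+1}$ have at least $j$ earlier occurrences. Each occurrence gives two setbacks, except that $a_0$ gives one.

Regarding (iii), $e_N$ is a strict Nash equilibrium, and every $e_t$ reaches it. In a pair with no level, both payoffs are below $-2N$, so a player facing a non-spare strategy can move to some $e_t$. If both players use the spare strategy, either can first leave it. ∎

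**Theorem 4** (Worst-case horizon). *There is an absolute constant $c$ such that the following hold for all sufficiently large $n$.*

*(i) In every S-NFG with $n$ strategies and from every initial joint strategy, the uniform oracle satisfies*
$$\mathbb ET\le(2n/e)^{n^2/2+cn}.$$
*If the game is generic, the least-improvement oracle satisfies $\mathbb ET\le2^{n(n+1)/2}$.*

*(ii) Start $\Gamma_n$ from a uniformly random joint strategy. For every monotone oracle, with probability at least $1-c/n$, neither player uses the only learnt strategy $\star$ in the first*
$$(2n/e)^{n^2/2-cn}$$
*episodes. For every active oracle, the same holds for the first $2^{n^2/2-cn}$ episodes.*

*Proof.* Regarding (i), take a shortest path of pairs to an SE. It has fewer than $\binom{n+1}2$ edges. Fix a strategy $v$, and let the moves made against $v$ be $b_i\to b_i'$ for $i=1,\dots,k$, in order. If $u(b_j',v)\ge u(b_i,v)$ for some $i<j$, the path has a shortcut. Therefore
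$$u(b_1',v)\ge u(b_1,v)>u(b_2',v)\ge u(b_2,v)>\cdots.$$
It follows that $2k\le n$, and that the uniform oracle has at most $n-2(k-i)$ options at the $i$th of these moves.

Put $h=\lceil n/2\rceil$. Including the choice of player, the reciprocal probabilities of these $k$ moves have product at most
$$\prod_{j=0}^{k-1}2(n-2j)\le4^hh!.$$
Multiplying over $v$, self-play follows the whole path with probability at least $(4^hh!)^{-n}$. This holds from every pair, so $\mathbb ET\le n^2(4^hh!)^n$. Stirling's formula gives $4^hh!=(2n/e)^{n/2+O(1)}$, which proves the first bound.

In a generic game, every improvement is a sequence of least improvements, as observed in [4], [5]. So every pair reaches an SE by at most $\ell=\binom{n+1}2-1$ least improvements. In each episode, designate a player whose move reduces this distance. It suffices that the coin selects the designated player $\ell$ times in a row, which takes $2^{\ell+1}-2$ episodes in expectation.

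Regarding (ii), the initial pair has a level $t_0\le N-1-n$ with probability $2(N-n)/n^2\ge1-7/n$. Fix such a start. By Lemma 6, every later pair has a level. The strategy $\star$ first appears at the time $\theta$ when the level reaches $N-1$. We apply Lemma 3 to a nondecreasing function $f$ of the level.

*Case 1: the oracle is monotone.* For $j=\lfloor t/p\rfloor$, put $\rho_t=\max\{1,4(j-2)\}$, and let $f(t)=\prod_{i<t}\rho_i$. If $j\le3$, the increment of $f$ is at most $f(4p)=4^p$.

Suppose that $j\ge4$ and $t\le N-2$. By Lemma 6 and monotonicity, each option of the selected player that is not a setback has probability at most $1/(2j)$. Only the trailing player can advance. So the level rises with probability at most $1/(4j)$ and is unchanged with probability at most $1/(2j)$. Since $\rho_{t-1}\ge4(j-3)\ge j$, the expected next value of $f$, divided by $f(t)$, is at most
$$\frac{\rho_t}{4j}+\frac1{2j}+\frac1{\rho_{t-1}}\le1-\frac2j+\frac1{2j}+\frac1j<1.$$
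Lemma 3 gives
$$\Pr(\theta\le\tau)\le\frac{f(t_0)+4^p\tau}{f(N-1)}.$$
For large $n$, we have $f(t_0)\le2^{-n}f(N-1)$ and
$$f(N-1)\ge\frac{\big(4^{m-3}(m-3)!\big)^p}{4m}=(2n/e)^{n^2/2-O(n)}.$$
Taking $\tau=\lfloor f(N-1)/(n4^p)\rfloor$ proves the claim.

*Case 2: the oracle is active.* Put $\lambda=2-n^{-2}$ and $f(t)=\lambda^t$. If $t<p$, the increment of $f$ is at most $2^p$. If $p\le t\le N-2$, the leading player must make a setback whenever selected. The expected next value of $f$ is then at most
$$\tfrac12\big(\lambda+\lambda^{-(p-3)}\big)f(t),$$
which is at most $f(t)$ for large $n$. Moreover,
$$f(N-1)\ge2^{N-1}\Big(1-\frac N{2n^2}\Big)\ge2^{N-2}.$$
Lemma 3 gives $\Pr(\theta\le\tau)\le\lambda^{-n}+2^{p+2-N}\tau$. Since $N=n^2/2-O(n)$, the claim follows. ∎

**Remark 2.** Some condition on the oracle is necessary in (ii). An oracle that knows the game and may decline to improve can follow a shortest path in fewer than $n(n+1)$ expected episodes.

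**Remark 3.** In a generic game, strictly best-response self-play iterates the best-response map, so it enters an SE within $n$ moves. If best responses are always found, this takes at most $2n$ expected episodes. The ND guarantee is also reached quickly. Each strategy in $Q_{\rm N}$ strictly dominates each strategy outside it, so under the uniform oracle a player enters $Q_{\rm N}$ with probability at least $1/(2n)$ per episode and never leaves. The delay in Theorem 4 is therefore invisible to the ND metric.

### D. The Learning Horizon in Stochastic Games

Theorem 4(ii) does not transfer directly to stochastic games with many states, since their payoff matrices have few free parameters. We use a different construction, in which the players must slowly accumulate a common loss before either can afford to start cooperating.

**Theorem 5** (Doubly exponential horizon). *Let $|\mathcal A|\ge3$ and $|\mathcal X|\ge5$. There are a symmetric stochastic game with action-independent transitions, an initial joint strategy, and an integer*
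$$D\ge\max\Big\{2,\binom{|\mathcal A|-2}{2}\Big\}^{|\mathcal X|-2}$$
*such that, for every monotone oracle, a strategy of $Q_{\rm WR}$ appears within $\tau$ episodes with probability at most $8\tau\,2^{-D/2}$. Each reward has $O(|\mathcal X|\log|\mathcal A|)$ bits.*

*Proof.* Let $\mathcal A=\{0,\dots,k-1\}$ and $m=|\mathcal X|-2$. Choose a walk $b_0,\dots,b_{q-1}$ with no repeated edge in the complete graph on the nonzero actions, where $q\ge\max\{2,\binom{k-2}2\}$. For $k=3$, take a single edge. Otherwise, take an Euler tour on $k-1$ or $k-2$ vertices, whichever number is odd. Put $\phi(a,b)=t$ if $\{a,b\}=\{b_{t-1},b_t\}$, and $\phi(a,b)=0$ for all other pairs. Let $D=q^m$.

There are $m$ *digit* states $0,\dots,m-1$, a *pump* state and a *gate* state. Every state, including the first, is drawn uniformly, and the players share a discount factor. Up to a positive factor, a payoff is thus the sum of the rewards over the states. The reward for action $a$ against $b$ is as follows.

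| State | Reward |
|---|---|
| digit $i$ | $-q^i\phi(a,b)$ |
| pump | $\tfrac32\,[a\equiv b+1 \pmod 3]$ |
| gate | $(D+1)[a=b=1]-(D-2)[a=1,\ b\ne1]$ |

The common loss in the digit states is
$$\Phi(s,s')=\sum_{i<m}q^i\phi(s(i),s'(i))\in\{0,\dots,D-1\}.$$
Call a strategy *cooperative* if it plays $1$ at the gate. Initially both players use action $0$ in all states.

*Step 1: all learnt strategies are cooperative.* The total reward outside the gate lies in $[1-D,\tfrac32]$. Against a cooperative strategy, every cooperative response is therefore strictly better than every other response. So the pairs of two cooperative strategies form a closed set, and every pair containing a cooperative strategy reaches this set. It remains to show that the other pairs reach it too.

A player can make any change of its digit actions that raises $\Phi$ by at most one, as follows. If it currently earns the pump reward, the opponent first takes that reward by changing its own pump action. The player then makes the desired change and takes the pump reward, gaining at least $\frac12$.

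Suppose that $\Phi<D-1$, and let $i$ be the lowest digit state whose value $t$ of $\phi$ is below $q-1$. If $t=0$, two changes that preserve $\Phi$ bring the actions at $i$ to $\{0,b_0\}$: one player switches to $0$, and then the other switches to $b_0$. Now, for any $t$, one player uses $b_t$ at state $i$. The other switches to $b_{t+1}$ there and to $0$ in all lower digit states. This raises $\Phi$ by $q^i-(q^i-1)=1$.

Repeating these steps gives $\Phi=D-1$. A player can then switch to $0$ in all digit states and to $1$ at the gate, gaining $(D-1)-(D-2)=1$. Hence every SE consists of pairs of cooperative strategies.

*Step 2: cooperation starts late.* Against a non-cooperative opponent, becoming cooperative requires $\Phi+\frac32\ge D-2$, that is, $\Phi\ge D-3$. Let $\theta$ be the first time at which this holds. No cooperative strategy appears up to time $\theta$. Until then, each episode raises the integer $\Phi$ by at most one, since only the pump can compensate the mover.

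Put $d=q^{m-1}$, so that $d\le D/2\le D-3$. Suppose that $\Phi\ge d$ at some time before $\theta$, and fix the selected player. For each available response $s$ that raises $\Phi$, let $\bar s$ be obtained by playing $0$ in digit state $m-1$. Then $\bar s$ gives a loss below $d$ and pays strictly more than $s$.

The map $s\mapsto\bar s$ is injective. Indeed, the top digit under $s$ is the top digit of $\Phi+1$. It is nonzero, so together with the opponent's action it determines $s(m-1)$. By monotonicity, $\Phi$ is at least as likely to fall below $d$ as it is to rise.

Let $Z=2^{\Phi-d}\,[\Phi\ge d]$. When $\Phi\ge d$, a rise doubles $Z$, a fall below $d$ sets it to zero, and no other move increases it. Its expected increment is therefore nonpositive. When $\Phi<d$, its increment is at most one. Since $Z_0=0$, Lemma 3 gives
$$\Pr(\theta\le\tau)\le\tau\,2^{-(D-3-d)}\le8\tau\,2^{-D/2}.\qquad∎$$

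**Remark 4.** The induced S-NFG has $n=|\mathcal A|^{|\mathcal X|}$ strategies. If both $|\mathcal A|$ and $|\mathcal X|$ tend to infinity, then $D=n^{2-o(1)}$. Together with Theorem 4(i), this shows that the best worst-case expected time among monotone oracles satisfies
$$\log\log\mathbb ET=(2+o(1))\,|\mathcal X|\log|\mathcal A|.$$

## V. Numerical Example

The delay is already large in small games. For $\Gamma_6$, the sequence $(a_t)$ is
$$\infty,0,1,3,2,\quad\infty,1,2,0,3,\quad\star,\star.$$
The row player's payoffs are shown below. Dots denote the entries below $-20$.

| | $\infty$ | $0$ | $1$ | $2$ | $3$ | $\star$ |
|---|---|---|---|---|---|---|
| $\infty$ | · | −2 | −12 | −7 | · | · |
| $0$ | 1 | · | −4 | −13 | −18 | · |
| $1$ | −9 | −1 | · | −14 | −6 | · |
| $2$ | −10 | −16 | −11 | · | −5 | · |
| $3$ | · | −15 | −3 | −8 | · | −20 |
| $\star$ | · | · | · | · | −17 | −19 |

The digraph $\mathcal G_{\rm B}$ consists of the cycle $\infty\to0\to1\to3\to2\to\infty$ and a loop at $\star$. Thus $Q_{\rm B}=Q_{\rm N}=Q_{\rm ST}=\mathcal S$, while $Q_{\rm WR}=\{\star\}$.

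Under the uniform oracle, let $\pi_{ti}$ be the transition probability from level $t$ to level $i$, and let $H_t$ be the expected time from level $0$ to level $t$. Since no level can be skipped upwards,
$$H_{t+1}=H_t+\frac{1+\sum_{i<t}\pi_{ti}(H_t-H_i)}{\pi_{t,t+1}}.$$
Rounded to integers, the values are:

| $t$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|---|
| $H_t$ | 4 | 8 | 12 | 16 | 38 | 186 | 1018 | 5735 | 32483 | 75784 |

From level $0$, this six-strategy game takes about $76{,}000$ episodes on average. For comparison, $300$ episodes were enough for the nine-strategy example in [1].

## VI. Conclusion

The best-response result of [1] extends to all symmetric games after a small change of digraph. The better-response inclusion cannot be made exact by any definable metric, and exact first-order edge rules for generic games need depth $\log_2n+O(1)$. In generic games, the optimal worst-case horizon is $(2n/e)^{n^2/2+O(n)}$ for monotone oracles and $2^{n^2/2+O(n)}$ for active ones. For monotone oracles, the horizon can be doubly exponential in the number of states. Our stochastic games use exponentially large integer rewards, and we leave open whether bounded integer rewards allow the same delay.
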